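# How Much Robustness Does HSIC Guarantee? Sharp Bounds for Salient Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how far an adaptive adversary can move the prediction of a Lipschitz network whose salient representation has a small Hilbert-Schmidt Independence Criterion (HSIC) with the input. For truncated Gaussian inputs, attack radius $r$ and HSIC at most $\varepsilon$, the worst-case expected deviation has order $\beta\min\{r,\,r^2+\Phi\}$, where $\beta$ is the operator norm of the masked output layer. We show that $\Phi=\log\log(1/\varepsilon)/\log(1/\varepsilon)$ for Gaussian kernels, and that $\Phi$ is an explicit power law in $r$ and $\varepsilon$ for Laplace and Matérn kernels. The bounds have no remainder term, and their constants do not depend on the latent dimension or the number of classes. They replace the linear-in-HSIC guarantee stated for H-SPLID, which we show cannot hold with any finite constant.

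## 1 Introduction

Penalizing the dependence between an input and its representation is an attractive route to robustness, because it needs no adversarial examples. H-SPLID, due to Miklautz et al. [1], applies an HSIC penalty to an $s$-dimensional salient part $z_s$ of the latent vector. Its main theorem [1, Theorem 3.2] concerns a $k$-class network $h$ with an $L$-Lipschitz encoder $f$ and output weights bounded by $B$. For Gaussian inputs truncated at radius $R$ and every perturbation map with $\|\delta(x)\|\le r$, it states that

$$
\mathbb E\|h(x+\delta(x))-h(x)\|\le \frac{rRB\sqrt{ks}\,(LR+\|f(0)\|)}{\sigma^2K_{\mathcal F}K_{\mathcal G}}\operatorname{HSIC}(x,z_s)+o(r),\tag{1}
$$

where $K_{\mathcal F},K_{\mathcal G}$ are kernel constants.

Because of the remainder, (1) gives no bound at a prescribed radius. A simple test reveals a more serious problem. Take as encoder a sawtooth with slope $\pm L$ and a very short period. The representation is almost constant, so its HSIC is almost zero, yet its sensitivity to infinitesimal perturbations is maximal. Hence (1) fails for every finite value of its constant (Proposition 3.4). A valid guarantee must compare the attack radius with the finest scale that the kernels can resolve. We find this guarantee and prove that it is optimal. Our contributions are as follows.

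- We bound the expected deviation at every radius $r\le R$, for the input law, networks and adaptive adversaries of [1] and for the three kernel families named there. The bound has no $o(r)$ term and does not involve $f(0)$.
- We prove a matching lower bound, simultaneously in the radius, the HSIC level and the output layer. For Gaussian kernels, we construct a 1-Lipschitz encoder that oscillates with amplitude of order $1/n$, although every function of it is uncorrelated with every polynomial of degree at most $n$ under the uniform law on the ball.
- We show that the salient dimension affects the worst case only through the norm of the masked output layer, and we bound the volume of the vulnerable region.

## 2 Related Work

**HSIC and Robustness.** HSIC was introduced by Gretton et al. [2] and used as a training bottleneck by Ma et al. [3]. Wang et al. [4] stated a scalar-output predecessor of (1), on which Yu et al. [5] and Miklautz et al. [1] build. The question we study comes from [1, 4], and the masked architecture from [1]. Their arguments go through Stein's lemma, which controls the norm of the expected gradient, whereas (1) requires the expected norm of the gradient. In contrast, we estimate finite differences directly.

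**Limits of Kernel Dependence Measures.** Gretton et al. [6] showed that kernel dependence measures can be arbitrarily small for dependent variables with highly non-smooth densities. The sawtooth above is an instance of their observation. Ramdas et al. [7] studied the loss of power of kernel tests in high dimension. Vayer and Gribonval [8] bound Wasserstein distances by powers of kernel norms, and Pegoraro [9] proves sharp inverse bounds for mean embeddings, including those of Matérn kernels. Such results control integrals of test functions against a difference of two laws, and our upper bounds begin with a smoothing step in the same spirit. Our problem differs in two ways. The adversary takes a local maximum, so it can exploit sets of very small probability. Also, a lower bound must come from the graph of a Lipschitz map over a fixed input law.

**Positive Cubature.** Our constructions use the Hahn–Banach argument by which Mhaskar, Narcowich and Ward [10] obtain positive cubature weights. They also use the weighted polynomial inequalities of Mastroianni and Totik [11], which Gilboa and Peled [12] applied to equal-weight quadrature. Here we need a whole continuum of cubature rules that fit together as the level sets of one Lipschitz function.

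## 3 Methodology

### 3.1 Problem Setup

Let $d\ge2$ and $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$. The input $x$ has the truncated normal law $\mu$, with density proportional to $e^{-\|x\|^2/2\sigma^2}$ on $\mathcal X$. An $L$-Lipschitz encoder $f:\mathbb R^d\to\mathbb R^m$, a diagonal binary mask $M_s$ with $s\ge1$ ones, and a matrix $W\in\mathbb R^{k\times m}$ define

$$
z_s=M_sf(x),\qquad h(x)=WM_sf(x),\qquad \beta=\|WM_s\|_{\rm op}.
$$

Let $\varphi$ and $\Psi$ be feature maps of the input kernel $k_x$ and the latent kernel $k_z$. As in [1], HSIC denotes the unsquared Hilbert-Schmidt norm of the cross-covariance operator:

$$
\operatorname{HSIC}(x,z_s)=\big\|\mathbb E[(\varphi(x)-\mathbb E\varphi(x))\otimes(\Psi(z_s)-\mathbb E\Psi(z_s))]\big\|.
$$

The convention of [2] is the square of this quantity. With identical component kernels, the vector-valued version in [1] is a fixed multiple of it.

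### 3.2 Worst-Case Deviation

Define

$$
V_r(x)=\max_{\|\delta\|\le r}\|h(x+\delta)-h(x)\|,
$$

and let $V_r^\circ(x)$ be the same maximum under the additional constraint $x+\delta\in\mathcal X$. Then $\mathbb EV_r$ is the supremum of the left side of (1) over perturbation maps. For fixed $W$ and $M_s$, the best possible guarantee at HSIC level $\varepsilon$ is

$$
\Delta(r,\varepsilon)=\sup\{\mathbb EV_r:\ f\text{ is }L\text{-Lipschitz},\ \operatorname{HSIC}(x,z_s)\le\varepsilon\}.
$$

Define $\Delta^\circ$ in the same way from $V_r^\circ$.

### 3.3 Theoretical Guarantees

Assumption 3.1 of [1] asks that all functions in a universal reproducing kernel Hilbert space (RKHS) be uniformly bounded. No nonzero vector space has this property, so we work directly with the kernels that the assumption is meant to cover.

The *kernel of order* $\nu\in(0,\infty)$ with bandwidth $\ell$ is the Matérn kernel

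$$
\int_0^\infty e^{-v\|x-y\|^2}p_\nu(v)\,dv,\qquad p_\nu(v)\propto v^{-1-\nu}e^{-1/(4\ell^2v)},\qquad \int p_\nu=1.\tag{2}
$$

Order $1/2$ gives the Laplace kernel $e^{-\|x-y\|/\ell}$. The kernel of order $\infty$ is the Gaussian kernel $e^{-\|x-y\|^2/2\ell^2}$.

**Assumption 3.1 (Kernels).** The kernels $k_x$ and $k_z$ have orders $\nu,\gamma\in(0,\infty]$, respectively, and arbitrary fixed bandwidths. The order $\gamma$ is not an integer, and at least one of $\nu=\infty$, $\nu<d/2$, $\gamma\ge\nu+1$ holds.

This covers every pairing of Gaussian and Laplace kernels. For $d\ge6$ it also covers every pairing of these with the Matérn kernels of orders $3/2$ and $5/2$. For $\nu<\infty$, put

$$
A_1=\big(\varepsilon r^{d/2}\big)^{\frac1{d+\nu+1}},\qquad A_2=\big(\varepsilon r^{d/2-\nu}\big)^{\frac1{d+\gamma}},
$$

with $A_2=\infty$ if $\gamma=\infty$. Define

$$
\Phi(r,\varepsilon)=\begin{cases}\dfrac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)},&\nu=\infty,\\[2ex] \min\{A_1,A_2\},&\nu<\infty.\end{cases}
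$$

**Theorem 3.2 (Sharp HSIC Robustness Bound).** *Under Assumption 3.1, there are constants $c,C>0$, depending only on $d,\sigma,R,L$ and the orders and bandwidths of the kernels, with the following property. For all $k,m,W,M_s$, all $0<r\le R$ and all $0<\varepsilon\le e^{-e}$,*

$$
c\,\beta\min\{r,\ r^2+\Phi(r,\varepsilon)\}\ \le\ \Delta(r,\varepsilon)\ \le\ C\,\beta\min\{r,\ r^2+\Phi(r,\varepsilon)\}.
$$

*The same inequalities hold for $\Delta^\circ$ with the term $r^2$ deleted.*

The proof is in Appendix B. The table lists the main cases.

| Input kernel | Latent kernel | Order of $\Delta^\circ(r,\varepsilon)/\beta$ |
|---|---|---|
| Gaussian | any in Assumption 3.1 | $\min\{r,\ \log\log(1/\varepsilon)/\log(1/\varepsilon)\}$ |
| Matérn of order $\nu$ | Gaussian | $\min\{r,\ (\varepsilon r^{d/2})^{1/(d+\nu+1)}\}$ |
| Laplace | Laplace | $\min\{r,\ (\varepsilon^2r^{d-1})^{1/(2d+1)}\}$ |

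The term $r$ is the Lipschitz bound. The term $r^2$ comes from attacks that leave the support, where HSIC carries no information about the encoder. The term $\Phi$ is the height of the largest feature that can lie within reach of a typical input while remaining undetected at level $\varepsilon$.

If the entries of $W$ are at most $B$ in absolute value, then $\beta\le B\sqrt{ks}$, with equality when all entries equal $B$. Thus the factor $B\sqrt{ks}$ proposed in [1] is correct and optimal for that class. At fixed $\beta$, however, reducing $s$ improves the worst case by at most a constant factor.

The proof also controls the set of inputs that can be attacked.

**Corollary 3.3 (Volume of the Vulnerable Region).** *In the setting of Theorem 3.2, every $L$-Lipschitz encoder with $\operatorname{HSIC}(x,z_s)\le\varepsilon$ satisfies*

$$
\mathbb P\big(V_r^\circ(x)>\beta t\big)\le C\,\Phi(r,\varepsilon)^2/t^2\qquad(t>0).
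$$

*If $k_x$ is Gaussian, this event is empty for $t\ge C\Phi(r,\varepsilon)$.*

Finally, no other choice of kernels restores (1) or removes the dependence on the input dimension.

**Proposition 3.4 (Obstructions for All Kernels).** *Let $k_x,k_z$ be any continuous positive definite kernels.*

1. *There are $L$-Lipschitz encoders $f_n$ with $f_n(0)=0$ and HSIC tending to zero, whose networks satisfy $\lim_{r\to0}r^{-1}\mathbb E\|h_n(x+re_1)-h_n(x)\|=\beta L$ for every $n$.*
2. *If both kernels are bounded by $1$, then for every $r>0$ some $L$-Lipschitz encoder has $\operatorname{HSIC}(x,z_s)\le2^{2-d}$ and $V_r(x)\ge\beta Lr/8$ for all $x$.*

Both results are proved in Appendix D.

## 4 Limitations & Conclusion

**Limitations.** We do not track how the constants depend on $d$. Proposition 3.4 shows that a substantial gain over the Lipschitz bound requires HSIC exponentially small in $d$. We leave open integer latent orders, and the range $d/2\le\nu<\infty$ with $\gamma<\nu+1$. Like (1), our theorem concerns population HSIC and all Lipschitz encoders. It does not address accuracy or the encoders that training selects, and it does not contradict the experiments in [1].

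**Conclusion.** Small HSIC does limit the effect of an adaptive adversary at a fixed radius. The optimal dependence on HSIC is logarithmic for a Gaussian input kernel and polynomial for Laplace and Matérn input kernels. A stronger guarantee would need more information about the encoder than its Lipschitz constant and its HSIC.

## A Technical Preliminary

**Normalization.** Rescaling the input and latent spaces changes only $\sigma$ and the bandwidths, so in Appendices A–C we take $R=L=1$. The symbols $\lesssim,\asymp,c,C$ involve only the parameters allowed in Theorem 3.2. For $x\in\mathcal X$ and $0<t\le2$, we have $\mu(B(x,t))\asymp t^d$. We write

$$
\alpha=\min\{\gamma,1\},\qquad\tau=\nu+d/2,\qquad g=M_sf,\qquad G=\Psi\circ g.
$$

**Scalar Encoders.** Choose a unit vector $e$ in the range of $M_s$ with $\|We\|=\beta$. In lower bounds we identify a scalar function $g$ with the encoder $ge$, for which $\|h(x)-h(y)\|=\beta|g(x)-g(y)|$.

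**Kernel Seminorm.** For a bounded Hilbert-valued function $H$ on $\mathcal X$, put

$$
[H]^2=\|\mathbb E[\varphi\otimes H]\|^2=\iint k_x(x,y)\langle H(x),H(y)\rangle\,d\mu(x)\,d\mu(y).
$$

Then $\operatorname{HSIC}(x,z_s)=[G-\mathbb EG]$. This is the Hilbert-Schmidt norm of the operator $u\mapsto\mathbb E[u(G-\mathbb EG)]$ on the RKHS $\mathcal F$ of $k_x$.

**Input RKHS.** For $\nu<\infty$, the space $\mathcal F$ is the Sobolev space $H^\tau(\mathbb R^d)$, with an equivalent norm [13]. For $\nu=\infty$, the functions

$$
e^{-\|x\|^2/2\ell^2}\,\frac{x^\iota}{\ell^{|\iota|}\sqrt{\iota!}},\qquad\iota\in\mathbb N_0^d,\tag{3}
$$

form an orthonormal basis of $\mathcal F$ [14], and translations are isometries.

**Latent Features.** Along any line, $\Psi(y)$ can be represented as $\xi\mapsto e^{i\xi y}$ in $L^2$ of the one-dimensional spectral measure. The spectral density is $\asymp(1+|\xi|)^{-1-2\gamma}$, or is Gaussian if $\gamma=\infty$. The degree-$J$ Taylor remainder of $e^{iu}$ is at most $2\min\{|u|^J,|u|^{J+1}\}$. Since $\gamma$ is not an integer, integration in $\xi$ gives

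$$
\|\Psi(z)-\Psi(z')\|\asymp\|z-z'\|^\alpha\qquad(\|z-z'\|\le2).\tag{4}
$$

It also gives, for finite $0<\gamma'\le\gamma$ and $J=\lceil\gamma'\rceil-1$, vectors $\Psi_j$ such that

$$
\Psi(y)=\sum_{j=0}^Jy^j\Psi_j+O(|y|^{\gamma'})\qquad(y\in[-1,1]).\tag{5}
$$

**Doubling Weights.** Let $\Omega$ be a $2\pi$-periodic doubling weight, and let $\Omega_n(\omega)=n\int_{\omega-1/n}^{\omega+1/n}\Omega$. By [11, Theorems 3.1 and 4.1], every trigonometric polynomial $T$ of degree at most $n$ satisfies

$$
\int|T|\,\Omega_n\le C\int|T|\,\Omega,\qquad\int|T'|\,\Omega\le Cn\int|T|\,\Omega.\tag{6}
$$

The integrals are over a period, and $C$ depends only on the doubling constant.

**Cells.** Suppose $\nu<\infty$. Fix a bi-Lipschitz map from $[0,1]^d$ onto $\mathcal X$. For dyadic $t\le1$, a *$t$-cell* is the image of a dyadic cube of side $t$. It has diameter $\lesssim t$, contains a ball of radius $\gtrsim t$, and has a null boundary.

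Let $\mathcal P_K$ be the space of polynomials of degree at most $K=\lceil d+2\nu\rceil$. By scaling and equivalence of norms, every $t$-cell $Q$ satisfies

$$
\sup_{\operatorname{conv}Q}\big(|q|+t\|\nabla q\|\big)\lesssim t^{-d}\int_Q|q|\,d\mu\qquad(q\in\mathcal P_K).\tag{7}
$$

A function $H$ is *$t$-balanced* if $\int_QqH\,d\mu=0$ for all $t$-cells $Q$ and all $q\in\mathcal P_K$.

## B Proof of Theorem 3.2

We use four lemmas, proved in Appendix C. The first two concern an arbitrary 1-Lipschitz encoder with HSIC at most $\varepsilon$.

**Lemma B.1 (Gaussian Input Kernel).** *If $\nu=\infty$, then $\|g(x)-g(y)\|\lesssim\Phi$ for all $x,y\in\mathcal X$.*

**Lemma B.2 (Matérn Input Kernel).** *Let $\nu<\infty$.*

1. *If $\gamma>1$, then $\mathbb E(V_r^\circ)^2\lesssim\beta^2A_1^2$.*
2. *If $\gamma<\infty$ and $\nu<d/2$, then $\mathbb E(V_r^\circ)^2\lesssim\beta^2A_2^2$.*

The other two supply the extremal encoders. Let $\lambda$ be the uniform probability measure on $\mathcal X$.

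**Lemma B.3 (An Encoder Invisible to Polynomials).** *For every $n\ge1$ there is a 1-Lipschitz $g:\mathbb R^d\to\mathbb R$ such that*

$$
\int q\,\psi(g)\,d\lambda=\int q\,d\lambda\int\psi(g)\,d\lambda
$$

*for all polynomials $q$ of degree at most $n$ and all bounded measurable $\psi$. Moreover, whenever $\|x\|\le1/2$, the oscillation of $g$ on $B(x,1/n)\cap\mathcal X$ is $\gtrsim1/n$.*

**Lemma B.4 (Sparse Spikes).** *Let $\nu<\infty$, $0<r\le1$ and $0<a\le cr$. There is a 1-Lipschitz $g:\mathbb R^d\to\mathbb R$ whose oscillation on $B(x,r)\cap\mathcal X$ is $\gtrsim a$ for every $x\in\mathcal X$, and for which*

$$
\operatorname{HSIC}(x,g(x))\lesssim a^dr^{-d/2}\big(a^{1+\nu}+a^\gamma r^\nu\big).
$$

*The last term is omitted if $\gamma=\infty$.*

*Proof of Theorem 3.2.*

**Step 1. Upper bound.** We claim that

$$
\mathbb E(V_r^\circ)^2\lesssim\beta^2\min\{r,\Phi\}^2.\tag{8}
$$

We always have $V_r^\circ\le V_r\le\beta r$, so Lemma B.1 settles the case $\nu=\infty$. For $\nu<\infty$, the numbers $A_1$ and $A_2$ are the respective solutions $a$ of

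$$
a^dr^{-d/2}\,a^{1+\nu}=\varepsilon,\qquad a^dr^{-d/2}\,a^\gamma r^\nu=\varepsilon.
$$

If $\gamma\ge\nu+1$, comparing the left sides for $a\le r\le1$ gives $\min\{r,A_1\}\le A_2$, and part 1 of Lemma B.2 suffices. If $\gamma<1$, the same comparison gives $\min\{r,A_2\}\le A_1$. Assumption 3.1 then forces $\nu<d/2$, and part 2 suffices. In the remaining case both parts apply. This proves (8).

We have $V_r=V_r^\circ$ outside the shell $\|x\|>1-r$, whose probability is $\lesssim r$. Both upper bounds follow.

**Step 2. The boundary term.** The encoder $g(x)=(\|x\|-1)_+$ has HSIC zero. It satisfies $V_r\ge\beta r/2$ on $\{\|x\|\ge1-r/2\}$. Hence $\Delta\gtrsim\beta r^2$. Since $\Delta\ge\Delta^\circ$, it remains to prove $\Delta^\circ\gtrsim\beta\min\{r,\Phi\}$.

**Step 3. Lower bound for $\nu<\infty$.** Apply Lemma B.4 with $a=c\min\{r,A_1,A_2\}$. For small $c$, the HSIC is at most $\varepsilon$, and $V_r^\circ\gtrsim\beta a$ throughout $\mathcal X$.

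**Step 4. Lower bound for $\nu=\infty$.** Take $g$ from Lemma B.3, with $n\ge4$. Represent $\varphi$ by the coordinates (3), and put $F=(\varphi-\mathbb E\varphi)\,d\mu/d\lambda$. Since $\int F\,d\lambda=0$,

$$
\operatorname{HSIC}(x,g(x))=\Big\|\int F\otimes\Big(G-\int G\,d\lambda\Big)d\lambda\Big\|.
$$

By Lemma B.3, we may subtract from $F$ its Taylor polynomial of degree $n$ at the origin. For $x\in\mathcal X$, the map $\zeta\mapsto F(\zeta x)$ extends to an entire function of norm at most $Ce^{C|\zeta|^2}$. Cauchy's estimate on $|\zeta|=\sqrt n$ bounds the Taylor remainder on $\mathcal X$ by $(C/n)^{n/2}$. As $\|G\|=1$, the HSIC is at most $(C_0/n)^{n/2}$.

Choose $n=\lceil C_1\max\{1/r,1/\Phi\}\rceil$ with $C_1$ large. Then $(C_0/n)^{n/2}\le\varepsilon$ and $1/n\le r$. On the set $\{\|x\|\le1/2\}$, whose probability is a positive constant, we obtain $V_r^\circ\gtrsim\beta/n\gtrsim\beta\min\{r,\Phi\}$. ∎

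## C Proof of Lemmas used in Theorem 3.2

### C.1 Proof of Lemma B.1

We may assume that $\varepsilon$ is small, since otherwise $\Phi\gtrsim1$. We test against a Jackson-type kernel. For odd $n\ge3$, let $T_n$ be the Chebyshev polynomial and put $P(t)=(T_n(t)/(nt))^{2d}$. This is an even polynomial. Since $|T_n(t)|=|\sin(n\arcsin t)|$,

$$
0\le P(t)\le\min\{1,(nt)^{-2d}\}\ \text{ on }[0,1],\qquad P(t)\ge(2/\pi)^{2d}\ \text{ on }[0,1/n].
$$

Fix $x_0\in\mathcal X$ and put

$$
u(x)=Z^{-1}e^{-\|x-x_0\|^2/2\ell^2}P(\|x-x_0\|/2),
$$

where $Z$ is chosen so that $\mathbb Eu=1$. Then $Z\gtrsim n^{-d}$. Since $2d>d+1$, we also have $\mathbb E[u\,\|x-x_0\|]\lesssim1/n$.

As a polynomial in $x-x_0$, the last factor of $u$ has degree at most $2dn$, and the absolute values of its coefficients sum to at most $C^n$. So (3) gives $\|u\|_{\mathcal F}\le n^{Cn}$. By (4) and Jensen's inequality,

$$
\|G(x_0)-\mathbb EG\|\le\mathbb E[u\,\|G(x_0)-G\|]+\|\mathbb E[u(G-\mathbb EG)]\|\lesssim n^{-\alpha}+\varepsilon n^{Cn}.
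$$

Choose odd $n\asymp1/\Phi$ with $n^{Cn}\le\varepsilon^{-1/2}$. The right side is then $\lesssim\Phi^\alpha$, uniformly in $x_0$. The lower bound in (4) completes the proof. ∎

### C.2 Proof of Lemma B.2

**Step 1. Testing many locations at once.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. Let $0<\rho\le1$. Let $x_j\in\mathcal X$ be points for which the balls $B(x_j,2\rho)$ have bounded overlap, and put $\chi_j=\chi((\cdot-x_j)/\rho)$.

For each integer $l\ge0$, we have $\|\sum c_j\chi_j\|_{H^l}^2\lesssim\rho^{d-2l}\sum c_j^2$. Interpolation gives $\|\sum c_j\chi_j\|_{\mathcal F}^2\lesssim\rho^{-2\nu}\sum c_j^2$. Composing the map $(c_j)\mapsto\sum c_j\chi_j$ with the cross-covariance operator and taking the Hilbert-Schmidt norm, we obtain

$$
\sum_j\|\mathbb E[\chi_j(G-\mathbb EG)]\|^2\lesssim\varepsilon^2\rho^{-2\nu}.\tag{9}
$$

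Take a grid of closed cubes $Q$ of side $t\in[\rho,1]$. For each cube meeting $\mathcal X$, let $m_Q=\max_{Q\cap\mathcal X}\|G-\mathbb EG\|$, and center $\chi_Q$ at a maximizer. Since $\mathbb E\chi_Q\asymp\rho^d$, (4) gives

$$
m_Q\lesssim\rho^\alpha+\rho^{-d}\|\mathbb E[\chi_Q(G-\mathbb EG)]\|.
$$

Therefore

$$
t^d\sum_Qm_Q^2\lesssim\rho^{2\alpha}+\varepsilon^2t^d\rho^{-2d-2\nu}.\tag{10}
$$

Part 1 is trivial if $A_1\ge r$. Otherwise take $t=r$ and $\rho=A_1$. Here $\alpha=1$, so the right side of (10) is $2A_1^2$. By (4), on each cube $V_r^\circ$ is at most $C\beta$ times the largest value of $m_Q$ over that cube and its neighbors. This proves part 1.

**Step 2. A first moment bound.** From now on, $\gamma<\infty$ and $\nu<d/2$. Put

$$
a_0=\varepsilon^{1/(\gamma+\tau)},\qquad\kappa=\frac{2(\gamma+\tau)}{1-2\nu/d}>2.
$$

Taking $t=\rho=a_0$ in (10) gives $\mathbb E\|G-\mathbb EG\|^2\lesssim a_0^{2\alpha}$. By averaging over $x_0$ and using (4), there is $z_0=g(x_0)$ with $x_0\in\mathcal X$ such that $D=\|g-z_0\|$ satisfies

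$$
\mathbb ED^{2\alpha}\lesssim a_0^{2\alpha}.\tag{11}
$$

The function $D$ is 1-Lipschitz and at most $2$ on $\mathcal X$. We will improve (11) to

$$
\mu(D\ge A)\lesssim(a_0/A)^\kappa\qquad(A>0).\tag{12}
$$

**Step 3. A latent test function.** Fix an integer $M>\kappa/2$ and put

$$
\omega(y)=\Big(1-\int_1^2e^{-vy}\,dv\Big)^M\asymp\min\{1,y\}^M\qquad(y\ge0).
$$

Expanding the power shows that $\omega(y)-1=\int e^{-vy}b(v)\,dv$ for a bounded function $b$ supported in $[1,2M]$. For $0<A\le2$, let $\psi_A(z)=\omega(\|z-z_0\|^2/A^2)-1$.

For each $v$, the function $e^{-v\|\cdot-z_0\|^2}$ has norm one in the RKHS of $e^{-v\|z-z'\|^2}$. By (2) and Cauchy–Schwarz, any finite family of points $z_i$ and coefficients $c_i$ satisfies

$$
\Big|\sum_ic_i\psi_A(z_i)\Big|^2\le\int\frac{A^4\,b(A^2v)^2}{p_\gamma(v)}\,dv\ \sum_{i,j}c_ic_jk_z(z_i,z_j).
$$

The integral is $\lesssim A^{-2\gamma}$. Hence $\psi_A$ lies in the latent RKHS with norm $\lesssim A^{-\gamma}$, in every latent dimension.

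Put $F=\omega(D^2/A^2)$ and $P(A)=\mathbb EF$. Pairing the vectors in (9) with $\psi_A$ gives

$$
\sum_j\big(\mathbb E[\chi_jF]-P(A)\,\mathbb E\chi_j\big)^2\lesssim\varepsilon^2A^{-2\gamma}\rho^{-2\nu}.\tag{13}
$$

**Step 4. A self-improving tail estimate.** Suppose that $E=\{x\in\mathcal X:D(x)\ge A\}$ is nonempty. Since $D$ is 1-Lipschitz, $\int_{B(x,A/2)}F\,d\mu\ge c_1A^d$ for all $x\in E$. In particular, $P(A)\ge c_1A^d$.

Fix $C_1\ge1$ such that $\mathbb E\chi_j\le C_1\rho^d$ always holds, and define $\rho$ by

$$
2C_1P(A)\rho^d=c_1A^d.
$$

Then $\rho\le1$. By (11), $P(A)\lesssim(a_0/A)^{2\alpha}$, so $\rho\ge A$ whenever $A\ge C_2a_0$.

For such $A$, let $(x_j)$ be a maximal $\rho$-separated subset of $E$. Then

$$
\mathbb E[\chi_jF]\ge c_1A^d\ge2P(A)\,\mathbb E\chi_j,\qquad\sum_j\mathbb E[\chi_jF]\gtrsim\mu(E).
$$

The left side of (13) is therefore $\gtrsim A^d\mu(E)$. Substituting the value of $\rho$ gives

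$$
\mu(D\ge A)\lesssim(a_0/A)^{2\gamma+2\tau}P(A)^{2\nu/d}\qquad(C_2a_0\le A\le2).\tag{14}
$$

Let $S=\sup_{A>0}(A/a_0)^\kappa\mu(D\ge A)$, which is finite because $D\le2$. Since $2M>\kappa$,

$$
P(A)\lesssim\int_0^1t^{2M-1}\mu(D\ge tA)\,dt\lesssim S\,(a_0/A)^\kappa.
$$

Insert this in (14) and use $\kappa=2\gamma+2\tau+2\nu\kappa/d$. Together with the trivial bound for $A<C_2a_0$, this gives $S\lesssim1+S^{2\nu/d}$. As $2\nu<d$, we conclude that $S\lesssim1$, which is (12).

**Step 5. The local maximum.** We may assume $A_2<r$. Let $D^*(x)=\max_{B(x,r)\cap\mathcal X}D$. A maximal $A$-separated subset of $\{D\ge A\}\cap\mathcal X$ has $\lesssim A^{-d}\mu(D\ge A/2)$ points. The balls of radius $r+A$ around these points cover $\{D^*\ge A\}$.

The definitions give $A_2^{d+\kappa}=r^da_0^\kappa$. Thus, for $A\ge A_2$,

$$
\mu(D^*\ge A)\lesssim(1+r/A)^d(a_0/A)^\kappa\lesssim(A_2/A)^\kappa.
$$

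Since $\kappa>2$ and $V_r^\circ\le2\beta D^*$, part 2 follows by integration. ∎

### C.3 Proof of Lemma B.3

Both lower-bound constructions use the following lemma. Part (a) is the argument of [10].

**Lemma C.1 (Moving Cubature).** *Let $\mathcal P$ be a finite-dimensional space of continuous functions. Let $\eta=\sum_i\eta_i$ be a finite sum of positive measures, where $\eta_i$ has finite mass $|\eta_i|>0$ and is supported on a compact set $I_i$. Suppose that*

$$
\sum_i|\eta_i|\operatorname{osc}_{I_i}q\le\frac14\int|q|\,d\eta\qquad(q\in\mathcal P).\tag{15}
$$

*(a) For any probability measures $\pi_i$ on $I_i$, there are $c_i\in[|\eta_i|/2,\,2|\eta_i|]$ such that $\sum_ic_i\pi_i(q)=\eta(q)$ for all $q\in\mathcal P$.*

*(b) For $u\in[0,u_*]$, let $\pi_{i,u}$ be positive measures on $I_i$, weakly continuous in $u$, with masses in $[|\eta_i|/C_0,\,C_0|\eta_i|]$. Put $t_0=u_*/(2C_0)$. There are functions $u_i:[0,t_0]\to[0,u_*]$, with $u_i(0)=0$ and all difference quotients in $[1/(2C_0),\,2C_0]$, such that*

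$$
\sum_i\int_0^{u_i(t)}\pi_{i,u}(q)\,du=t\,\eta(q)\qquad(q\in\mathcal P,\ 0\le t\le t_0).
$$

*Proof.* By (15), $\sum_i|\eta_i||\pi_i(q)|\ge\frac34\int|q|\,d\eta$. Using (15) again,

$$
\Big|\eta(q)-\sum_i|\eta_i|\pi_i(q)\Big|\le\frac14\int|q|\,d\eta\le\frac13\sum_i|\eta_i||\pi_i(q)|.
$$

By the Hahn–Banach theorem in weighted $\ell^1$, the functional on the left equals $\sum_ie_i|\eta_i|\pi_i(q)$ for some $|e_i|\le1/3$. This proves (a).

At every position $(u_i)$, part (a) supplies velocities $v_i\in[1/(2C_0),2C_0]$ with $\sum_iv_i\pi_{i,u_i}=\eta$ on $\mathcal P$. Starting from zero, follow these velocities and update them every $t_0/l$ units of time. The resulting polygonal paths stay in $[0,u_*]$ and have the required difference quotients. By uniform continuity of $u\mapsto\pi_{i,u}(q)$, they satisfy the identity in (b) up to an error that tends to zero as $l\to\infty$. The Arzelà–Ascoli theorem gives a limit that satisfies it exactly. ∎

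We now grow the sublevel sets of the encoder. They consist of rings near the center of the ball and thin sectors near its boundary.

**Step 1. Reduction to one variable.** Let $N$ be a large constant multiple of $n$. Write $x_1+ix_2=e^{i\theta}\sin\omega$ with $\omega\in[0,\pi/2]$, and put $y=\operatorname{dist}(N\theta,2\pi\mathbb Z)/\pi$. Under $\lambda$, the variable $y$ is uniform on $[0,1]$ and independent of $\omega$. The density of $\omega$ is $w(\omega)\propto\sin\omega\cos^{d-1}\omega$.

Let $\deg q\le n$. The nonzero angular frequencies of $q$ are smaller than $N$ in absolute value, so they vanish on conditioning on $y$. Averaging also over $x_3,\dots,x_d$ gives

$$
\mathbb E_\lambda[q\mid\omega,y]=T(\omega),
$$

where $T$ lies in the space $\mathcal P$ of polynomials of degree at most $n/2$ in $\sin^2\omega$.

**Step 2. Verification of (15).** Put $\zeta=\pi/(4N)$ and $\omega_i=i\zeta$ for $0\le i\le2N$. Let $\chi_i$ be the piecewise linear hat functions of this grid, with supports $I_i\subset[0,\pi/2]$. Define

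$$
b(\omega)=\min\{1,2\cos^2\omega\},\qquad d\eta_i=\chi_i\,b\,w\,d\omega.
$$

On $[0,\pi/2]$, the density $bw$ is comparable to the doubling weight $\Omega=|\sin\omega||\cos\omega|^{d+1}$. Both $\Omega$ and $T$ are even and $\pi$-periodic. The doubling property and (6) give

$$
\sum_i|\eta_i|\operatorname{osc}_{I_i}T\lesssim\frac1N\int|T'|\,\Omega_N\lesssim\frac1N\int|T'|\,\Omega\lesssim\frac nN\int|T|\,d\eta.
$$

So (15) holds when $N/n$ is large enough.

**Step 3. Exact sublevel sets.** For parameters $u_i,t\in[0,1/8]$, define the continuous function

$$
U(\omega)=\begin{cases}u_N-(\pi/4-\omega)/\zeta,&\omega\le\pi/4,\\ t(1-b(\omega))+b(\omega)\sum_{i\ge N}u_i\chi_i(\omega),&\omega\ge\pi/4,\end{cases}
$$

and the set

$$
E=\{y<U(\omega)\}\ \cup\ \bigcup_{i<N}\{|\omega-\omega_i-\zeta/4|<\zeta u_i\}.
$$

This union is disjoint, because the first set lies in $\omega>\pi/4-\zeta/8$ and the rings lie in $\omega<\pi/4-5\zeta/8$. Therefore

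$$
\int_Eq\,d\lambda=t\int T(1-b)w\,d\omega+\sum_i\int_0^{u_i}\pi_{i,u}(T)\,du,
$$

with the following measures:

- For $i<N$, $\pi_{i,u}$ has an atom of mass $\zeta w(\omega)$ at each of the two points $\omega=\omega_i+\zeta/4\pm\zeta u$.
- For $i=N$, it is the restriction of $\eta_N$ to $\omega\ge\pi/4$, plus $w\,d\omega$ on $[\pi/4-\zeta u,\pi/4]$.
- For $i>N$, it is $\eta_i$.

Each $\pi_{i,u}$ is supported in $I_i$ and has mass $\asymp|\eta_i|$. Indeed, for $i\le N$ both masses are $\asymp(i+1)\zeta^2$.

Lemma C.1(b), with $u_*=1/8$, now gives parameters $u_i(t)$ for $0\le t\le t_0\asymp1$. The corresponding functions $U_t$ and sets $E_t$ increase with $t$, and

$$
\int_{E_t}q\,d\lambda=t\int Tw\,d\omega=t\int q\,d\lambda.\tag{16}
$$

Let $\Theta(x)=\inf(\{t:x\in E_t\}\cup\{t_0\})$ be the entry time. Then $E_t=\{\Theta<t\}$. By (16), the image under $\Theta$ of the signed measure $(q-\int q\,d\lambda)\,\lambda$ is zero. This is the required decorrelation property.

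**Step 4. Lipschitz constant and oscillation.** Suppose that $F(x,t)$ is $CN$-Lipschitz in $x$ and increases in $t$ at rate at least $c$. Then the first time at which $F$ becomes positive, truncated at $t_0$, is $(CN/c)$-Lipschitz in $x$.

The function $\Theta$ is a minimum of such times. For the rings, $F=u_i(t)-|\omega-\omega_i-\zeta/4|/\zeta$. Their entry times equal $t_0$ outside the region $\omega\le\pi/4$, and $\omega$ is Lipschitz in $x$ on that region.

For the sectors, $F=U_t(\omega)-y$. The entry time equals $t_0$ outside the region $\omega\ge\pi/8$, and $y$ is $CN$-Lipschitz on that region. Moreover,

$$
|\partial_\omega U_t|\lesssim|b'|+Nb\lesssim N\cos\omega,
$$

so $U_t$ is $CN$-Lipschitz as a function of $\sin\omega$, and hence of $x$. Thus $\Theta$ is $CN$-Lipschitz on $\mathcal X$.

Let $g=\Theta/(CN)$, extended to $\mathbb R^d$ by projection onto $\mathcal X$. For $i<N$, we have $\Theta=0$ at $\omega=\omega_i+\zeta/4$ and $\Theta=t_0$ at $\omega=\omega_i+\zeta/2$. From any $x$ with $\|x\|\le1/2$, both values are reached by a radial move of length at most $\zeta$ in the first two coordinates. Since $\zeta\le\min\{1/2,1/n\}$, the oscillation claim follows. ∎

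### C.4 Proof of Lemma B.4

We need two more tools. The first is a version of the classical principle that local polynomial exactness gives a small Sobolev integration error.

**Lemma C.2 (Balanced Functions).** *If $H$ is $t$-balanced and $m_Q=\int_Q\|H\|\,d\mu$, then $[H]^2\lesssim t^{2\nu}\sum_Qm_Q^2$, where the sum is over $t$-cells.*

*Proof.* By (2), $[H]^2=\int\sum_{Q,Q'}I_v(Q,Q')\,p_\nu(v)\,dv$, where

$$
I_v(Q,Q')=\int_Q\int_{Q'}e^{-v\|x-y\|^2}\langle H(x),H(y)\rangle\,d\mu(y)\,d\mu(x).
$$

For $v\ge t^{-2}$, we have $|I_v|\le m_Qm_{Q'}e^{-\operatorname{dist}(Q,Q')^2/t^2}$. The coefficients of $m_Qm_{Q'}$ have bounded row sums.

For $v<t^{-2}$, balancedness allows us to subtract the degree-$K$ Taylor polynomial of the Gaussian in $x$, at a point of $Q$. This gives

$$
|I_v|\lesssim m_Qm_{Q'}(t\sqrt v)^{K+1}e^{-v\operatorname{dist}(Q,Q')^2/4},
$$

with row sums $\lesssim(t\sqrt v)^{K+1-d}$. Hence

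$$
[H]^2\lesssim\sum_Qm_Q^2\int_0^\infty\min\{1,t\sqrt v\}^{K+1-d}\,v^{-1-\nu}\,dv.
$$

The integral is $\lesssim t^{2\nu}$, because $K+1-d>2\nu$. ∎

**Lemma C.3 (Blocks).** *Fix $I,\Lambda\ge1$. There are constants $\theta_0,C>0$ with the following property. Let $Q$ be a $t$-cell. Take at most $I$ measurable weights $w_i:Q\to[1/\Lambda,\Lambda]$ and heights $y_i\in[-t,t]$. Then there is a $C$-Lipschitz function $g$ with $|g|\le t$, supported in the interior of $Q$ and attaining every $y_i$, such that*

$$
\int_Qq\,(\Psi(g)-\Psi(0))\,d\mu=\sum_i\overline\Psi(y_i)\int_Qq\,w_i\,d\mu\qquad(q\in\mathcal P_K),
$$

*where*

$$
\overline\Psi(y)=\theta_0\,d\int_0^1\big(\Psi((1-v)y)-\Psi(0)\big)\,v^{d-1}\,dv.
$$

*Neither $g$ nor the constants depend on $\Psi$.*

*Proof.* Split $Q$ into $N^d$ subcells $Q_l$, where $N$ is a large dyadic constant. By (7), for each $i$ the measures $\eta_l=w_i\mu|_{Q_l}$ satisfy (15) on $\mathcal P_K$. In the interior of each $Q_l$, reserve disjoint closed balls of radius $ct$, one for each $i$.

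Fix $i$. For $u$ up to a small constant $u_*$, let $B_l(u)$ be the ball concentric with the reserved ball and having $\mu$-measure $ut^d$. The derivative of $\int_{B_l(u)}q\,d\mu$ in $u$ is integration against a positive measure of mass $t^d$ on the boundary sphere. This measure is weakly continuous in $u$, including at $u=0$. Lemma C.1(b) gives functions $u_l$, with slopes $\asymp1$, such that

$$
\sum_l\int_{B_l(u_l(\theta))}q\,d\mu=\theta\int_Qq\,w_i\,d\mu\qquad(0\le\theta\le\theta_0).\tag{17}
$$

For $v\in[0,1]$, set $g=(1-v)y_i$ on the boundary of $B_l(u_l(\theta_0v^d))$. The radius of this ball is $\asymp tv$, and its measure has derivative $\asymp t^dv^{d-1}$ in $v$. The radius therefore has derivative $\asymp t$, which gives the Lipschitz bound. Do this for every $i$, and set $g=0$ elsewhere. The stated identity follows from (17) by integrating over levels. ∎

We may assume that $a$ is dyadic. Put

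$$
\Gamma=a^dr^{-d/2},\qquad\gamma'=\min\{\gamma,1+\nu\},\qquad J=\lceil\gamma'\rceil-1.
$$

The encoder will have sparse spikes of height $a$. A lower background will cancel their contribution to the polynomial terms in (5).

**Step 1. Placing the spikes.** Choose a dyadic $r_1\asymp r$ such that $r_1$-cells have diameter at most $r$. Choose a dyadic $r_2\asymp r_1$ small enough that the subdivision of each $r_1$-cell into $r_2$-cells satisfies (15) for $\mu$ and $\mathcal P_K$. Select one $a$-cell in each $r_2$-cell, and call these the *spike cells*. Let $S_0$ be the indicator of their union, and put $\theta=(a/r_1)^d$.

In each $r_1$-cell, apply Lemma C.1(a) to the normalized restrictions of $\mu$ to its spike cells. After multiplication by $\theta$, this gives a function $S\asymp S_0$ such that $S-\theta$ is $r_1$-balanced. Lemma C.2 yields

$$
[S-\theta]\lesssim r^\nu\Gamma.\tag{18}
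$$

**Step 2. Spreading their moments.** Let $F\in\{S,S_0\}$, and let $\rho$ be dyadic with $C_1a\le\rho\le r_2$. A $\rho$-cell $Q$ contains at most one spike cell $Q'$. If it contains one and $C_1$ is large, then (7) gives

$$
\int_{Q\setminus Q'}q^2\,d\mu\gtrsim\rho^d\sup_Qq^2\qquad(q\in\mathcal P_K).
$$

So there is a unique $q_F\in\mathcal P_K$ such that $q_F\mathbf 1_{Q\setminus Q'}$ and $F\mathbf 1_Q$ have the same $\mu$-integrals against $\mathcal P_K$. Testing against $q_F$ itself gives $\sup_Q|q_F|\lesssim(a/\rho)^d$.

Let $\Pi_\rho F$ be the sum of the functions $q_F\mathbf 1_{Q\setminus Q'}$ over these cells. Then $F-\Pi_\rho F$ is $\rho$-balanced. It is supported on $\lesssim r^{-d}$ cells and has $L^1$ norm $\lesssim a^d$ on each. Therefore

$$
|\Pi_\rho F|\lesssim(a/\rho)^d,\qquad[F-\Pi_\rho F]\lesssim\rho^\nu\Gamma.\tag{19}
$$

**Step 3. The encoder.** Choose a dyadic $b\le a$ with $b\asymp a(a/r)^{d/(2+2\tau)}$. For $0\le j\le J$, let $\rho_j$ be dyadic and within a factor of two of $C_2\,a(a/b)^{j/d}$, where $C_2$ is a large constant. Since $J<1+\tau$, all $\rho_j$ lie in $[C_1a,r_2]$ once $a/r$ is small enough.

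Put $y_i=ib/J$ for $1\le i\le J$. By invertibility of the Vandermonde matrix, there are constants $c_{ji}$ with $\sum_ic_{ji}(i/J)^l=\mathbf 1_{j=l}$ for $1\le j,l\le J$. Let $\mathcal J$ be the set of even integers in $[2,J]$, and define

$$
w_i=1-S_0+\Pi_{\rho_0}S_0-\sum_{j\in\mathcal J}2c_{ji}(a/b)^j\,\Pi_{\rho_j}S.
$$

These weights vanish on the spike cells. By (19), they lie in $[1/2,2]$ elsewhere if $C_2$ is large.

Apply Lemma C.3, with common values of $I$ and $\Lambda$, as follows.

- On each spike cell, use the heights $a,-a$ and the weights $S,S$.
- On each $b$-cell outside the spike cells, use the heights $y_i$ and the weights $w_i$. If $J=0$, set $g=0$ there.

The resulting function $g$ is $C$-Lipschitz on $\mathbb R^d$. It takes both values $\pm a$ in every $r_1$-cell, so it has the required oscillation.

**Step 4. Fluctuations within cells.** Put $Y=\overline\Psi(a)+\overline\Psi(-a)$. Lemma C.3 gives

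$$
G-\Psi(0)=H_a+H_b+\overline G,\qquad\overline G=SY+\sum_iw_i\overline\Psi(y_i).
$$

Here $H_a$ is $a$-balanced, is supported on the spike cells, and has norm $\lesssim a^\alpha$. The function $H_b$ is $b$-balanced. It vanishes if $J=0$; otherwise $\gamma>1$, and its norm is $\lesssim b$. By Lemma C.2 and the choice of $b$,

$$
[H_a]\lesssim a^{\alpha+\nu}\Gamma,\qquad[H_b]\lesssim b^{1+\tau}\asymp a^{1+\nu}\Gamma.\tag{20}
$$

**Step 5. Cancellation between cells.** By (5), $\overline\Psi(y)=\sum_{j=1}^Jy^je_j+O(|y|^{\gamma'})$ for fixed vectors $e_j$. Define $Y_0=\sum_i\overline\Psi(y_i)$ and, for $j\in\mathcal J$,

$$
Y_j=\sum_ic_{ji}\overline\Psi(y_i)=b^je_j+O(b^{\gamma'}).
$$

Put $Y_*=Y-\sum_{j\in\mathcal J}2(a/b)^jY_j$. The polynomial terms in $Y_*$ cancel. Since $j<\gamma'$ and $b\le a$, we obtain

$$
\|Y_*\|\lesssim a^{\gamma'},\qquad\|Y_0\|\lesssim b,\qquad\|Y_j\|\lesssim b^j.
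$$

Substituting the weights into $\overline G$ gives

$$
\overline G-(Y_0+\theta Y_*)=(S-\theta)Y_*-(S_0-\Pi_{\rho_0}S_0)Y_0+\sum_{j\in\mathcal J}2(a/b)^j(S-\Pi_{\rho_j}S)Y_j.
$$

The terms on the right have mean zero, as do $H_a$ and $H_b$. Together they therefore sum to $G-\mathbb EG$. By (18)–(20),

$$
[G-\mathbb EG]\lesssim\Gamma\Big(a^{\alpha+\nu}+a^{1+\nu}+a^{\gamma'}r^\nu+\sum_{j\in\mathcal J}a^j\rho_j^\nu\Big).
$$

For $j\ge2$, since $a\le r\le1$,

$$
a^j\rho_j^\nu\lesssim a^{j+\nu}(r/a)^{j\nu/(2+2\tau)}\le a^{\nu+j/2}\le a^{1+\nu}.
$$

Each of the other three terms is at most $a^{1+\nu}+a^\gamma r^\nu$. This is the required HSIC estimate.

Finally, replace $g$ by $g/C$ to make it 1-Lipschitz. In HSIC, this has the same effect as multiplying the latent bandwidth by $C$. The construction does not depend on that bandwidth, so the estimate remains valid with a different constant. ∎

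## D Proofs of Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* The first claim is Markov's inequality applied to (8). The second follows from Lemma B.1. ∎

*Proof of Proposition 3.4.* We use scalar encoders, as in Appendix A.

For part 1, take $g_n(x)=L\operatorname{dist}(x_1,n^{-1}\mathbb Z)$. Then $g_n\to0$ uniformly. Since $\Psi$ is continuous and $\varphi$ is bounded on $\mathcal X$, the HSIC tends to zero. On the other hand, $|\partial_1g_n|=L$ almost everywhere, and dominated convergence gives the stated limit.

For part 2, choose a maximal $r$-separated set in the torus $\mathbb R^d/(4r\mathbb Z)^d$ and lift it to a periodic set $Z\subset\mathbb R^d$. Every point of $\mathbb R^d$ is within distance $r$ of $Z$. The open balls of radius $r/2$ around $Z$ are disjoint, so the balls of radius $r/4$ cover a fraction at most $2^{-d}$ of space. By averaging over translations, we may assume that their union has $\mu$-measure at most $2^{-d}$.

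Put $g(x)=L\,(r/4-\operatorname{dist}(x,Z))_+$. Then

$$
\operatorname{HSIC}(x,g(x))=\big\|\mathbb E[(\varphi-\mathbb E\varphi)\otimes(\Psi(g)-\Psi(0))]\big\|\le4\,\mu(g\ne0)\le2^{2-d}.
$$

Every closed ball of radius $r$ contains a point where $g=Lr/4$ and a point where $g=0$. Hence $V_r\ge\beta Lr/8$ everywhere. ∎
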